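# The Oracle Complexity of Convex-Concave Saddle-Point Problems over the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the deterministic first-order oracle complexity of smooth convex-concave saddle-point problems whose dual variable lies in a high-dimensional simplex. The primal variable lies in a simplex or in a Euclidean set. The coupling need not be linear in either variable, and its block Lipschitz constants $L_{xx},L_{yx},L_{yy}$ are arbitrary. With an additional $L$-smooth primal term and $\bar L=\sqrt{L_{xx}L_{yy}}$, the number of oracle calls needed for an $\epsilon$-duality gap on domains of unit size is

$$\widetilde\Theta\left(\sqrt{\frac{L+L_{xx}+L_{yy}}{\epsilon}}+\Big(\frac{L_{yx}}{\epsilon}\Big)^{2/3}+\frac{\sqrt{\bar L\min\{\bar L,L_{yx}\}}}{\epsilon}\right).$$

Thus the term of order $1/\epsilon$ stops growing once $L_{yx}$ exceeds $\bar L$, which does not happen in Euclidean geometry. We also obtain matching bounds when the primal variable is Euclidean and the objective is strongly convex in it.

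## 1. Introduction.

We study the saddle-point problem (SPP)

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[S(x,y)=f(x)+g(x)+\Phi(x,y)-J(y)\big],\tag{1.1}$$

where $\mathcal Y=\Delta_m$ is the probability simplex with the $\ell_1$ norm. There are two setups for the primal variable.

- **(S)** $\mathcal X=\Delta_n$ with the $\ell_1$ norm. Here we put $D=1$.
- **(E)** $\mathcal X$ is a closed convex subset of a ball of radius $D$ in $\mathbb R^n$, with the Euclidean norm.

Our assumptions on the four functions are as follows.

- $f$ is convex and $L$-smooth on $\mathcal X$, that is, $\nabla f$ is $L$-Lipschitz.
- $g$ and $J$ are known continuous convex functions on $\mathcal X$ and $\mathcal Y$.
- $\Phi$ is differentiable and convex-concave, and

$$\begin{aligned}\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|_*&\le L_{xx}\|x-x'\|+L_{yx}\|y-y'\|,\\ \|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|_*&\le L_{yx}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}$$

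In (S), the conditions on $\Phi$ are imposed on $\mathcal X\times\mathcal Y$. In (E), they are imposed for $y\in\mathcal Y$ and all $x$ within distance $8D$ of $\mathcal X$.

### 1.1. First-order oracles.

A call at $(x,y)\in\mathcal X\times\mathcal Y$ returns the exact values and gradients of $f$ and $\Phi$. A method knows the sets and the constants. It makes at least one call, and it chooses each query and its feasible output as a deterministic function of earlier answers. We count calls only, and we make no linear-span assumption.

### 1.2. Related work.

#### 1.2.1. Bilinear SPPs.

Nemirovski [11] and Nesterov [13] solve matrix games with $\widetilde O(L_{yx}/\epsilon)$ calls. This order is optimal in Euclidean geometry (Ouyang and Xu [14]). For $\ell_1$-$\ell_1$ and $\ell_2$-$\ell_1$ games, Karmarkar, O'Carroll and Sidford [7, 8] reduced it to $\widetilde O((L_{yx}/\epsilon)^{2/3})$ by learning a model of the payoff matrix during the run. Kornowski and Shamir [9] proved a matching deterministic lower bound. Wu and Fang [20] study lower bounds for randomized methods.

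#### 1.2.2. Non-bilinear SPPs.

Zhao [21] analyzed (1.1) in general normed spaces, keeping track of each constant separately. For exact oracles, his bound and that of Chen, Lan and Ouyang [4] read

$$\widetilde O\big(\sqrt{L/\epsilon}+(L_{xx}+L_{yx}+L_{yy})/\epsilon\big).$$

For $\mu$-strongly convex $f$, his restart scheme achieves

$$\widetilde O\big(\sqrt{L/\mu}+L_{xx}/\mu+L_{yx}/\sqrt{\mu\epsilon}+L_{yy}/\epsilon\big).\tag{1.2}$$

He notes that the $L_{yx}$ terms match the Euclidean lower bounds, and he leaves the optimality of the $L_{xx}$ and $L_{yy}$ terms open.

When both spaces are Euclidean, Wang and Li [19] improved the dependence on the diagonal constants, and Podlipnova et al. [15] recently proved tight bounds. With both strong convexity moduli equal to $\epsilon$, those bounds have order

$$\sqrt{(L+L_{xx}+L_{yy})/\epsilon}+L_{yx}/\epsilon+\sqrt{\bar LL_{yx}}\big/\epsilon,\qquad \bar L:=\sqrt{L_{xx}L_{yy}}.\tag{1.3}$$

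This does not settle the case of the simplex, which is the first non-Euclidean example in [21] and the dual domain of its application. Two questions remain.

1. Can the $L_{yx}/\epsilon$ term be improved when there is no payoff matrix to learn?
2. What is the optimal joint dependence on $L$, $L_{xx}$, $L_{yx}$ and $L_{yy}$?

### 1.3. Main contributions.

Put $L_*=\sqrt{\bar L\min\{\bar L,L_{yx}\}}$ and

$$K_D(\epsilon)=1+\sqrt{\frac{(L+L_{xx})D^2+L_{yy}}{\epsilon}}+\Big(\frac{L_{yx}D}{\epsilon}\Big)^{2/3}+\frac{L_*D}{\epsilon}.\tag{1.4}$$

**(I)** In both setups, $O(K_D\ln^3(emnK_D))$ calls suffice for an $\epsilon$-duality gap (Theorem 3.3). The key fact is that the diagonal constants alone control how far $\Phi$ is from being bilinear. This provides a matrix that can be learned, however large $L_{yx}$ is.

**(II)** If $m,n\ge CK_D^5$, every method needs $\Omega(K_D/\ln^4(2K_D))$ calls (Theorem 5.2). This holds for all values of the four constants. Because the dimension is only polynomial, the logarithms in (I) hide no power of $K_D$.

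**(III)** In setup (E), let $f$ be $\mu$-strongly convex and $\epsilon\le\mu D^2$. Up to logarithms, the complexity is then (Theorems 4.1 and 5.2)

$$K^\mu(\epsilon)=1+\sqrt{\frac{L+L_{xx}}{\mu}+\frac{L_{yy}}{\epsilon}}+\Big(\frac{L_{yx}^2}{\mu\epsilon}\Big)^{1/3}+\frac{L_*}{\sqrt{\mu\epsilon}}.\tag{1.5}$$

This improves on (1.2) in its dependence on each of the three coupling constants.

**Table 1.** Oracle complexity over the simplex ($D=1$, logarithms omitted).

| Result | Coupling | Calls |
|---|---|---|
| Mirror-Prox [11] | general | $(L+L_{xx}+L_{yx}+L_{yy})/\epsilon$ |
| [4], [21] | general | $\sqrt{L/\epsilon}+(L_{xx}+L_{yx}+L_{yy})/\epsilon$ |
| [8], tight by [9] | matrix games | $(L_{yx}/\epsilon)^{2/3}$ |
| This paper, tight | general | $\sqrt{(L+L_{xx}+L_{yy})/\epsilon}+(L_{yx}/\epsilon)^{2/3}+L_*/\epsilon$ |

The answer changes character at $L_{yx}=\bar L$. For *weak coupling*, $L_{yx}\le\bar L$, it agrees with the Euclidean order (1.3). For *strong coupling*, $L_{yx}>\bar L$, it can be polynomially smaller. For example, if $L=L_{yx}=1$ and $L_{xx}=L_{yy}=\epsilon^\theta$ with $\theta\in[0,1]$, the complexity is $\epsilon^{-\max\{2/3,\,1-\theta\}}$, whereas (1.3) has order $1/\epsilon$.

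Several ideas are borrowed.

- Charging unproductive steps to progress in learning a matrix, and controlling the movement of the iterates at many time scales, come from [7, 8].
- Our use of cutting planes is related to the level method of [3].
- The restart argument is from [21].
- A chain whose long links are flat at the origin is the idea behind the Euclidean lower bound in [15]. We give our own link and show how to transfer such a chain to $\ell_1$.

### 1.4. Notation.

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $[t]=\{1,\dots,t\}$, $s_+=\max\{s,0\}$, and $e_j$ for a coordinate vector. For a matrix $B$, let $\mathsf S_B(p,q)=(Bq,-B^\top p)$.

### 1.5. Organization.

Section 2 collects standard facts. Sections 3 and 4 give the upper bounds, and Section 5 gives the lower bounds. The two main propositions are proved in Sections 6 and 7.

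## 2. Preliminaries.

Rescaling $x$ reduces (1.4) to the case $D=1$. Unless $D$ is displayed, we therefore assume in (E) that $\mathcal X$ lies in the unit ball centered at the origin. We write $K=K_1$ and $\Lambda=\ln(emnK(\epsilon))$.

### 2.1. Distance generating functions.

On $\Delta_k$, let $h(u)=\ln k+\sum_iu_i\ln u_i$ and $d(u,u')=\|\sqrt u-\sqrt{u'}\|_2$. On a Euclidean domain, let $h(u)=\|u\|^2$ and $d(u,u')=\|u-u'\|$.

In both cases $0\le h\le\Lambda$, the balls of $d$ are convex, $\|u-u'\|\le2d(u,u')$, and the Bregman distance of $h$ is at least $d^2$. Hence, if $\psi$ is continuous and convex and $u^*$ minimizes $\psi+\lambda h$, the Bregman proximal inequality gives

$$(\psi+\lambda h)(u)\ge(\psi+\lambda h)(u^*)+\lambda d(u,u^*)^2.\tag{2.1}$$

We also use that $\frac12\|\cdot\|_\rho^2$ is $(\rho-1)$-strongly convex with respect to $\|\cdot\|_\rho$ for $1<\rho\le2$ (see [2]).

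### 2.2. Duality gap and saddle fields.

The duality gap is $G(x,y)=\max_{y'}S(x,y')-\min_{x'}S(x',y)$. The *field* of a differentiable function $\Theta(u,v)$ is $F=(\nabla_u\Theta,-\nabla_v\Theta)$. It is monotone exactly when $\Theta$ is convex-concave. In that case, for $z=(u,v)$ and $z'=(u',v')$,

$$\Theta(u,v')-\Theta(u',v)\ge\langle F(z'),z-z'\rangle.\tag{2.2}$$

## 3. Convex $f$: algorithm and convergence results.

### 3.1. Cuts and certificates.

For $\lambda\ge0$, put $g_\lambda=g+\lambda h$, $J_\lambda=J+\lambda h$ and $\Sigma(x,y)=g_\lambda(x)+\Phi(x,y)-J_\lambda(y)$. The method maintains a function $\check f\le f$. It is a maximum of tangents of $f$ and only grows.

- An *upper cut* is a pair $(x,a)$, where $a$ is a known function, $a+J_\lambda$ is affine, and $a\ge f(x)+\Sigma(x,\cdot)$ on $\mathcal Y$.
- A *lower cut* is a pair $(y,b)$, where $b$ is a known function, $b-g_\lambda$ is continuous and convex, and $b\le\check f+\Sigma(\cdot,y)$ on $\mathcal X$.

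Convex combinations of cuts of the same kind are cuts. A call at $(x,y)$ gives two functions

$$\overline\sigma_{x,y}\ge\Sigma(x,\cdot),\qquad\underline\sigma_{x,y}\le\Sigma(\cdot,y),$$

obtained by replacing $\Phi(x,\cdot)$ and $\Phi(\cdot,y)$ with their tangents at $y$ and $x$. Their errors are at most $2L_{yy}$ and $2L_{xx}$, respectively.

Given $\lambda>0$ and finite nonempty lists of cuts, define

$$U=\max_{v\in\mathcal Y}\min_ia_i(v),\qquad V=\min_{u\in\mathcal X}\max_ib_i(u).$$

The two optimizers form the *center* $\mathbf c=(\mathbf c^x,\mathbf c^y)$. By the minimax theorem, there are convex combinations $(\bar x,\bar a)$ and $(\bar y,\bar b)$ of the listed cuts with $\max\bar a=U$ and $\min\bar b=V$. We call them the *aggregates*. Evaluating them at $\bar y$ and $\bar x$ shows that $V\le U$. If enlarging the lists gives $U_+,V_+,\mathbf c_+$, then by (2.1)

$$\lambda d(\mathbf c_+^x,\mathbf c^x)^2\le V_+-V,\qquad\lambda d(\mathbf c_+^y,\mathbf c^y)^2\le U-U_+.\tag{3.1}$$

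A *$\delta$-certificate* is a pair of cuts $(x,a),(y,b)$ for $\lambda=0$ with $\max a-\min b\le\delta$. It implies $G(x,y)\le\delta$.

One *phase* of the method turns a $\delta$-certificate into a $\delta/2$-certificate. It uses $\lambda=\delta/(16\Lambda)$. Adding or removing the regularizers changes a cut by at most $\delta/16$ uniformly. The phase thus starts from cuts $(x^0,a^0),(y^0,b^0)$ whose values satisfy

$$U_0-V_0\le9\delta/8=18\lambda\Lambda,\tag{3.2}$$

and it may stop as soon as $U-V\le\delta/4$.

### 3.2. Algorithm description.

Define $\beta_x,\beta_y,\beta,\tau$ by

$$\max\{\beta_x,\beta_y\}=1,\quad\frac{\beta_x}{\beta_y}=\sqrt{\frac{L_{yy}+\delta}{L_{xx}+\delta}},\quad\beta=\beta_x\beta_y,\quad\tau=\sqrt{(L_{xx}+\delta)(L_{yy}+\delta)}.$$

Directly from these definitions,

$$\beta^{-1}\le K(\delta),\qquad\tau/\beta\le\delta K(\delta)^2,\qquad\tau\le\bar L+\delta K(\delta).\tag{3.3}$$

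With a large absolute constant $C_0$, choose the radius $r$ by

$$r^{-2}=\begin{cases}512(\beta^{-1}+L_{yx}/\delta)&\text{for weak coupling},\\ C_0\Lambda^2K(\delta)&\text{for strong coupling}.\end{cases}$$

In both cases $r^2\le\beta$ and $r\le1/8$. For the current aggregates, put

$$x(u)=(1-\beta_x)\bar x+\beta_xu,\qquad y(v)=(1-\beta_y)\bar y+\beta_yv,\qquad\hat x(u)=(1-r^2)\bar x+r^2u.$$

The function $\phi(u,v)=\beta^{-1}\Phi(x(u),y(v))$ is $\tau$-smooth in each variable separately, and its cross constant is $L_{yx}$. Let $F$ be the field of $\Psi(u,v)=\phi(u,v)+r^{-2}f(\hat x(u))$. One evaluation of $F$ costs two calls. Finally, define the known convex function

$$P(u,v)=P^x(u)+P^y(v)=\frac{g_\lambda(u)+(1-\beta_y)\check f(u)}{\beta_y}+\frac{J_\lambda(v)}{\beta_x}.$$

An iteration is *serious* if it decreases $U-V$ by at least $\lambda r^2$, and *null* otherwise.

**Algorithm 1 (one phase).**

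**Initialize** the lists with $(x^0,a^0)$ and $(y^0,b^0)$. Set $B=0\in\mathbb R^{n\times m}$ and $w^y=\mathbf 1/m$. Set $w^x=\mathbf 1/n$ in (S), and $w^x=\mathbf 1$ in (E).

**Repeat:**

1. Compute $U,V,\mathbf c$ and the aggregates. If $U-V\le\delta/4$, **output** the aggregates.

2. Call the oracle at $(x^\bullet,y^\bullet)=\frac12(x^0+\bar x,\,y^0+\bar y)$. Add the cuts $(x^\bullet,a^\bullet)$ and $(y^\bullet,b^\bullet)$, where $a^\bullet=f(x^\bullet)+\overline\sigma_{x^\bullet,y^\bullet}$ and $b^\bullet=\check f+\underline\sigma_{x^\bullet,y^\bullet}$. Let $\mathcal T=\mathcal T^x\times\mathcal T^y$, where
$$\mathcal T^x=\{u\in\mathcal X:d(u,\mathbf c^x)\le r,\ b^\bullet(u)\le U_0\},\quad\mathcal T^y=\{v\in\mathcal Y:d(v,\mathbf c^y)\le r,\ a^\bullet(v)\ge V_0\}.$$
If $\mathcal T$ is empty, end the iteration.

3. Pick $\tilde z=(\tilde u,\tilde v)\in\mathcal T$, and find $z=(u,v)\in\mathcal T$ such that the following holds for all $z'=(u',v')\in\mathcal T$.

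   *Weak coupling* (use Lemma A.1 in each block):
$$\begin{aligned}\langle\nabla_u\Psi(u,\tilde v),u-u'\rangle+P^x(u)-P^x(u')&\le\delta/32,\\ \langle-\nabla_v\Psi(\tilde u,v),v-v'\rangle+P^y(v)-P^y(v')&\le\delta/32.\end{aligned}\tag{3.4}$$
   *Strong coupling:*
$$\langle F(\tilde z)+\mathsf S_B(z-\tilde z),z-z'\rangle+P(z)-P(z')\le0.\tag{3.5}$$

4. Write $x=x(u)$ and $y=y(v)$, and let $f_1$ be the tangent of $f$ at $\hat x(u)$. Put
$$a=f_1(x)+\overline\sigma_{x,y},\qquad b=(1-\beta_y)\check f+\beta_yf_1+\underline\sigma_{x,y},\qquad\theta=r^2/\beta_x.$$
Add the cuts $(\hat x(u),(1-\theta)\bar a+\theta a)$ and $(y,b)$. Replace $\check f$ by $\max\{\check f,f_1\}$.

5. If the iteration is null, let $\mathbf c_+$ be the new center. Replace $w^y$ by the coordinatewise maximum of $w^y,\tilde v,v,\mathbf c_+^y$. In (S), do the same for $w^x$. With
$$M=(u-\mathbf c_+^x)(v-\tilde v)^\top-(u-\tilde u)(v-\mathbf c_+^y)^\top,$$
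add $\dfrac{\delta}{16(32r^2)^2}\dfrac{M_{ij}}{w_i^xw_j^y}$ to each $B_{ij}$. Then project every column of $B$ onto the dual-norm ball of radius $2L_{yx}$, by clipping its entries in (S) and by rescaling it in (E).

The sets $\mathcal T^x$ and $\mathcal T^y$ are compact and convex, with diameter at most $4r$. Condition (3.5) describes a saddle point of an explicitly known convex-concave function. It therefore has a solution, which needs no calls beyond those for $F(\tilde z)$.

The upper cut in Step 4 is valid because $\hat x(u)=(1-\theta)\bar x+\theta x$ and $f(\hat x(u))=f_1(\hat x(u))\le(1-\theta)f(\bar x)+\theta f_1(x)$. The lower cut is valid for the updated $\check f$.

### 3.3. Convergence results.

**Lemma 3.1.** *In a null iteration, $\mathbf c_+\in\mathcal T$. Moreover, with $F$ and $P$ as in Step 3,*

$$\Gamma:=\langle F(z),z-\mathbf c_+\rangle+P(z)-P(\mathbf c_+)>\delta/8.$$

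*Proof.* By (3.1), each block of the center moves by less than $r$. Also $b^\bullet(\mathbf c_+^x)\le V_+\le U_0$ and $a^\bullet(\mathbf c_+^y)\ge U_+\ge V_0$. So $\mathbf c_+\in\mathcal T$, and Steps 3 and 4 were executed.

If $\beta_y=1$, then $y=v$ and $b(\bar x)\le\bar a(y)\le U$. Convexity of $b$ gives

$$a(v)=b(x)\le(1-\beta_x)U+\beta_xb(u).$$

If $\beta_x=1$, then $x=u$ and $\check f(u)+\overline\sigma_{x,y}(\bar y)\ge\bar b(u)\ge V$. Concavity of $\overline\sigma_{x,y}$ gives

$$b(u)=(1-\beta_y)\check f(u)+\beta_yf_1(u)+\overline\sigma_{x,y}(y)\ge(1-\beta_y)V+\beta_ya(v).$$

In either case,

$$\frac{b(u)-V}{\beta_y}+\frac{U-a(v)}{\beta_x}\ge U-V.$$

The new cuts give $b(\mathbf c_+^x)\le V_+$ and $U_+\le(1-\theta)U+\theta a(\mathbf c_+^y)$. Therefore

$$\Gamma=\frac{b(u)-b(\mathbf c_+^x)}{\beta_y}+\frac{a(\mathbf c_+^y)-a(v)}{\beta_x}\ge U-V-\frac{V_+-V}{\beta_y}-\frac{U-U_+}{r^2}>\frac\delta4-\lambda\ge\frac\delta8.\qquad\square$$

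The field $F$ is nonlinear, and it changes with the aggregates. The next proposition shows that one matrix describes its increments during the whole phase, with an error that does not involve $L_{yx}$. It is proved in Section 6.

**Proposition 3.2.** *For each phase there is a matrix $A$, with columns of dual norm at most $2L_{yx}$, such that in every iteration and for all $z,\tilde z,z'\in\mathcal T$,*

$$\big|\langle F(z)-F(\tilde z)-\mathsf S_A(z-\tilde z),z-z'\rangle\big|\le C\tau r^2\ln(1/r)+16Lr^4.\tag{3.6}$$

**Theorem 3.3.** *In both setups, a pair with $G(x,y)\le\epsilon$ can be found with $O(K_D(\epsilon)\ln^3(emnK_D(\epsilon)))$ calls. In (E), the conditions on $\Phi$ are used only on the concentric ball of radius $2D$.*

*Proof.* We first show that a phase with $\delta>\epsilon$ costs $O(\Lambda^3K)$ calls, where $K=K(\delta)$. By (3.2), it has at most $18\Lambda/r^2$ serious iterations.

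*Weak coupling.* In a null iteration, (3.4) would give

$$\Gamma\le\delta/16+2L_{yx}(4r)^2\le\delta/8,$$

contrary to Lemma 3.1. So every iteration is serious.

The function $\Psi$ is $(\tau+r^2L)$-smooth in each block. By Lemma A.1, Step 3 costs $O(\Lambda^2\sqrt{1+(\tau+r^2L)r^2/\delta})$ calls. The phase therefore costs

$$O\big(\Lambda^3\big[r^{-2}+\sqrt{\tau/(\delta r^2)}+\sqrt{L/\delta}\big]\big).$$

Here $L_{yx}\le L_*=\sqrt{\bar LL_{yx}}\le\delta K$. Together with (3.3), this gives $r^{-2}\le CK$ and

$$\frac{\tau}{\delta r^2}\le C\Big(\frac{\tau}{\beta\delta}+\frac{(\bar L+\delta K)L_{yx}}{\delta^2}\Big)\le CK^2,$$

as required.

*Strong coupling.* Now $\tau\le2\delta K$, $L\le\delta K^2$ and $\ln(1/r)\le C\Lambda\ln C_0$. For large $C_0$, the right side of (3.6) is at most $\delta/16$. In a null iteration, Lemma 3.1, (3.5) and (3.6) then give

$$\langle A-B,M\rangle=\langle\mathsf S_{A-B}(z-\tilde z),z-\mathbf c_+\rangle\ge\delta/16.\tag{3.7}$$

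Consider the potential $\sum_{ij}w_i^xw_j^y(A_{ij}-B_{ij})^2$. If $v,v'\in\mathcal T^y$ are coordinatewise at most $w^y$, then

$$\sum_j(v_j-v_j')^2/w_j^y\le4d(v,v')^2\le16r^2.$$

The same bound holds in the primal block in both setups. Hence $\sum_{ij}M_{ij}^2/(w_i^xw_j^y)\le(32r^2)^2$. By (3.7), the additive update in Step 5 lowers the potential by at least $(\delta/(512r^2))^2$. The projection does not raise it.

The columns of $A-B$ have dual norm at most $4L_{yx}$. So the initial potential, plus all increases caused by raising the weights, is at most $16L_{yx}^2W^2$. Here $W\ge1$ bounds the $\ell_1$ norm of the final weights on each simplex block. After $N_0$ null iterations we thus have

$$N_0\,\delta^2r^{-4}\le CL_{yx}^2W^2.\tag{3.8}$$

Suppose that $N_0=\lceil\Lambda/r^2\rceil$ null iterations occur. Stop at the last of them, after $N\le20\Lambda/r^2$ iterations in all. Let $\mathbf c_0,\dots,\mathbf c_N$ be the centers in a simplex block, and put $s_t=\sqrt{\mathbf c_t}$. By (3.1) and (3.2), for every $l\ge0$,

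$$\sum_k\|s_{(k+1)2^l}-s_{k2^l}\|_2^2\le18\Lambda.$$

Each $s_t-s_0$ is a sum of at most one such increment per level $l$. As in the Rademacher–Menshov inequality, it follows that

$$\max_ts_{t,j}\le s_{0,j}+\sum_{l\le\log_2N}\Big(\sum_k(s_{(k+1)2^l,j}-s_{k2^l,j})^2\Big)^{1/2}.$$

Hence $\|\max_ts_t\|_2\le1+(1+\log_2N)\sqrt{18\Lambda}$.

The weights also involve their initial value and at most $2N$ points, each within $d$-distance $r$ of a center. These add at most $1+\sqrt{2N}\,r$ to the Euclidean norm of $\sqrt w$. So we may take $W\le C\Lambda\ln^2N\le C\Lambda^3\ln^2C_0$.

Since $L_{yx}^2\le\delta^2K^3$, inequality (3.8) becomes $C_0^3\Lambda\le C\ln^4C_0$. This is false for large $C_0$. The phase therefore has $O(\Lambda/r^2)=O(\Lambda^3K)$ iterations, each with at most five calls.

*Starting and summing the phases.* One call gives tangents $\check f$ of $f$ and $\Phi_1$ of $\Phi$. Let $(x,y)$ be a saddle point of the known separable function $S_1=\check f+g+\Phi_1-J$, and put $M_0=4(L+L_{xx}+L_{yx}+L_{yy})$. The cuts $(x,S_1(x,\cdot)+M_0)$ and $(y,S_1(\cdot,y)-M_0)$ form a $2M_0$-certificate.

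Run phases with $\delta=2M_0,M_0,\dots$ while $\delta>\epsilon$. For these values, $K(\delta)-1$ is bounded below by an absolute constant and grows geometrically. The costs sum to $O(\Lambda^3K(\epsilon))$. $\square$

## 4. Strongly convex $f$: restart scheme and complexity analysis.

We use Theorem 3.3 as the subroutine in the restart argument of [21, Section 4].

**Theorem 4.1.** *In setup (E), let $f$ be $\mu$-strongly convex and $\epsilon\le\mu D^2$. With $K^\mu$ as in (1.5), an $\epsilon$-duality gap is reached after*

$$O\big(K^\mu\ln^3(emnK^\mu)\ln(2\mu D^2/\epsilon)\big)$$

*calls.*

*Proof.* Let $x^*$ minimize $\bar S=\max_yS(\cdot,y)$. Start with any $x_1\in\mathcal X$ and $R_1=4D$.

Suppose that $\|x_k-x^*\|\le R_k/2$. Apply Theorem 3.3 on $\mathcal X_k=\{x\in\mathcal X:\|x-x_k\|\le R_k\}$ with accuracy $\epsilon_k=\mu R_k^2/16$. Call the output $(x_{k+1},y_{k+1})$, and let $x'$ minimize $S(\cdot,y_{k+1})$ on $\mathcal X_k$. Strong convexity gives

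$$\begin{aligned}\epsilon_k&\ge\big[\bar S(x_{k+1})-\bar S(x^*)\big]+\big[S(x^*,y_{k+1})-S(x',y_{k+1})\big]\\&\ge\tfrac\mu2\|x_{k+1}-x^*\|^2+\tfrac\mu2\|x'-x^*\|^2.\end{aligned}$$

Both distances are at most $R_k/(2\sqrt2)$, so we may continue with $R_{k+1}=R_k/\sqrt2$. Also $\|x'-x_k\|<R_k$, so $x'$ minimizes $S(\cdot,y_{k+1})$ on all of $\mathcal X$. Thus $G(x_{k+1},y_{k+1})\le\epsilon_k$ for the original problem.

Stop when $\epsilon_k\le\epsilon$. There are $O(\ln(2\mu D^2/\epsilon))$ stages, and each has $K_{R_k}(\epsilon_k)\le8K^\mu(\epsilon)$. $\square$

## 5. Lower bounds and discussions.

### 5.1. Lower bounds.

The next proposition supplies the term $L_*/\epsilon$. It is proved in Section 7.

**Proposition 5.1.** *Let $\bar L>0$, let $\ell\le N$ be powers of two, and let $m,n\ge CN^5$. Let $\mathcal X$ be the simplex or the Euclidean unit ball. For every method making fewer than $N$ calls, there is an instance with $f=g=J=0$, diagonal constants $L_{xx},L_{yy}$ and cross constant $\bar L/\ell^2$, on which the output has*

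$$G(x,y)\ge\frac{c\bar L}{\ell N\ln^4(2N)}.$$

**Theorem 5.2.** *In either setup, let $m,n\ge CK_D(\epsilon)^5$. Every method that guarantees an $\epsilon$-duality gap needs at least $cK_D(\epsilon)/\ln^4(2K_D(\epsilon))$ calls on some instance. For the class in Theorem 4.1, the same statement holds with $K^\mu$ in place of $K_D$.*

*Proof.* Take $D=1$ and a method with $T\le K(\epsilon)$ calls. We use two known results for deterministic methods with $T$ calls. Both hold in dimension $O(T^3)$.

- For convex functions on the whole space that are $1$-smooth in $\ell_p$, where $p\in\{1,2\}$, the worst-case minimization error on the unit $\ell_p$ ball is at least $c/(T^2\ln(2T))$. See [12] and [6].
- For matrix games between the unit $\ell_p$ ball and a simplex, where $p\in\{1,2\}$ and the matrix has $\ell_p\to\ell_\infty$ norm at most $1$, the worst-case error under two-sided matrix-vector queries is at least $c/(T^{3/2}\sqrt{\ln(2T)})$. See [9, Theorem 5.1].

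A sufficiently large simplex maps onto an $\ell_1$ ball, or onto a smaller simplex, by a known linear map of norm one. Composing with such a map preserves the constants and the gap, and one call simulates one call. Unused Euclidean coordinates can be ignored.

Use the first hard instance as $f$, as a coupling that depends only on $x$, or (negated) as one that depends only on $y$. Use the second as a bilinear coupling. This gives the first two terms in the following bound on the worst-case gap:

$$\frac{c}{\ln^4(2T)}\max\Big\{\frac{L+L_{xx}+L_{yy}}{T^2},\ \frac{L_{yx}}{T^{3/2}},\ \frac{L_*}{T}\Big\}.\tag{5.1}$$

For the third term, assume $L_*>0$. Let $N$ be the least power of two above $T$. Let $\ell$ be the least power of two with $\ell\ge\bar L/L_*$. Then $\bar L/\ell^2\le L_{yx}$ and $\bar L/\ell\ge L_*/2$. If $\ell\le N$, apply Proposition 5.1. Otherwise $L_*/T\le2\bar L/T^2$, and the first term already covers the third.

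Requiring (5.1) to be at most $\epsilon$ gives $K(\epsilon)\le CT\ln^4(2T)$, which proves the first claim.

For the second claim, take $\mathcal X$ to be the ball of radius $\sqrt{\epsilon/\mu}$ about the origin. Apply the first claim with $L-\mu$ and accuracy $3\epsilon/2$, and add $\frac\mu2\|x\|^2$ to $f$. This changes every duality gap by at most $\epsilon/2$. $\square$

### 5.2. Discussions.

Our results concern oracle calls. Algorithm 1 stores its cuts and solves auxiliary convex problems, and we claim no improvement in running time. It also uses function values, which the methods of [21] do not need. The lower bounds apply whether or not values are returned.

We do not treat the noisy gradients of [21]. Also, the adversary in Section 7 adapts to the queries, so it does not apply to randomized methods. Whether randomization can reduce the term $L_*/\epsilon$ is left open.

## 6. Proof of Proposition 3.2.

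Let $\mathcal X^+=\mathcal X$ in (S), and let $\mathcal X^+$ be the ball of radius $2$ in (E). Call a vector *parallel* to a set if it is a multiple of a difference of two of its points. Both $\mathcal X^+$ and $\mathcal Y$ have diameter at most $4$. In both, every parallel vector of norm at most $1$ is itself a difference of two points.

The first lemma is a dimension-free version of Bernstein's classical theorem on separately smooth functions (see the survey [10]). It does not use convexity.

**Lemma 6.1.** *Let $\phi$ be $\tau$-smooth in each variable on $\mathcal X^+\times\mathcal Y$. Fix $u_0\in\mathcal X$, and let $A_\phi$ have columns $\nabla_u\phi(u_0,e_j)-\nabla_u\phi(u_0,e_1)$. Then*

$$\phi(u,v)=u^\top A_\phi v+(\text{an affine function})+R(u,v),\qquad|R|\le10\tau.\tag{6.1}$$

*If $\|u-u'\|,\|v-v'\|\le t\le1/2$ and $p$ is parallel to $\mathcal X^+$, then*

$$|\langle\nabla_uR(u,v)-\nabla_uR(u',v'),p\rangle|\le C\tau t\ln(1/t)\|p\|.\tag{6.2}$$

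*The analogous bound holds for $\nabla_vR$.*

*Proof.* Smoothness in $v$ gives $|\phi(u,v)-\sum_jv_j\phi(u,e_j)|\le2\tau$. Replacing each $\phi(\cdot,e_j)$ by its tangent at $u_0$ costs at most $8\tau$. This proves (6.1). The remainder $R$ is again $\tau$-smooth in each variable.

Fix $\xi\in\mathcal X^+$ and $\zeta\in\mathcal Y$. For $s,t\in[0,1]$, put

$$\psi(s,t)=R(u+s(\xi-u),v+t(\zeta-v)),\qquad Q(s,t)=\psi(s,t)-\psi(s,0)-\psi(0,t)+\psi(0,0).$$

The function $\psi$ is $16\tau$-smooth in each argument. Each of $Q(2t,2t)-2Q(t,2t)$ and $Q(t,2t)-2Q(t,t)$ is a difference of two second differences in a single argument. Each is therefore at most $32\tau t^2$ in absolute value, and

$$\Big|\frac{Q(2t,2t)}{(2t)^2}-\frac{Q(t,t)}{t^2}\Big|\le24\tau.$$

Since $|Q|\le40\tau$, repeated doubling gives $|Q(t,t)|\le C\tau t^2\ln(1/t)$ for $t\le1/2$.

Next, $Q(t,t)$ differs from $t[\partial_s\psi(0,t)-\partial_s\psi(0,0)]$ by at most $16\tau t^2$. Subtracting the resulting estimates for two choices of $\xi$ gives

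$$|\langle\nabla_uR(u,v+t(\zeta-v))-\nabla_uR(u,v),p\rangle|\le C\tau t\ln(1/t)\|p\|.$$

Choose $\zeta,\zeta'\in\mathcal Y$ with $\zeta'-\zeta=(1-t)(v-v')/t$. Then $v+t(\zeta-v)=v'+t(\zeta'-v')$. Applying the last estimate at $v$ and at $v'$ proves (6.2) when $u'=u$. Changing $u$ to $u'$ adds at most $\tau t\|p\|$. The argument is symmetric in the two variables. $\square$

The matrix $A_\phi$ depends on the aggregates. The next lemma will control this dependence.

**Lemma 6.2.** *Let $\psi$ be convex and $H$-smooth on a convex set of diameter at most $4$. For points $x,x'$ of the set, let $s=\frac12\psi(x)+\frac12\psi(x')-\psi(\frac{x+x'}2)$. Then, for all $\xi,\xi'$ in the set and all $\beta\in(0,1]$,*

$$|\langle\nabla\psi(x)-\nabla\psi(x'),\xi-\xi'\rangle|\le C\big(\sqrt{Hs\ln(2/\beta)}+H\beta\big).$$

*Proof.* Write $D_\psi$ for the Bregman distance. Take points $p,p'$ of the set and $t\in(0,1]$. At $p'+t(\xi-p')$, compare the tangent at $p$ with the quadratic upper bound at $p'$. This gives

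$$t\langle\nabla\psi(p)-\nabla\psi(p'),\xi-p'\rangle\le D_\psi(p',p)+8Ht^2.$$

Add the same inequality with $p,p'$ exchanged and $\xi'$ in place of $\xi$. With $\sigma=\langle\nabla\psi(p)-\nabla\psi(p'),p-p'\rangle\in[0,16H]$, we obtain

$$|\langle\nabla\psi(p)-\nabla\psi(p'),\xi-\xi'\rangle|\le\inf_{0<t\le1}(\sigma/t+16Ht)=8\sqrt{H\sigma}.\tag{6.3}$$

Let $p_0=(x+x')/2$ and $p_k=x+2^{-k}(p_0-x)$. Let $\sigma_k$ be the value of $\sigma$ for the pair $p_k,p_{k+1}$. For $\gamma(t)=\psi(p_0+t(x-p_0))$,

$$\sum_k\sigma_k\le\int_0^1(1-t)\,d\gamma'(t)=D_\psi(x,p_0)\le2s.$$

Sum (6.3) over $k<k_0=\lceil\log_2(2/\beta)\rceil$ and apply the Cauchy–Schwarz inequality. The remaining step, from $p_{k_0}$ to $x$, contributes at most $4H\beta$. Treat $x'$ in the same way. $\square$

*Proof of Proposition 3.2.* Let $A$ be the matrix $A_\phi$ of the first iteration, in which $(\bar x,\bar y)=(x^0,y^0)$. Its columns have dual norm at most $2L_{yx}$.

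The term $\nabla f(\hat x(u))$ in $F$ contributes at most $16Lr^4$ to (3.6). By Lemma 6.1 with $t=4r$, it remains to prove that in every iteration

$$|p^\top(A_\phi-A)q|\le C\tau r^2\ln(1/r)\qquad(p\in\mathcal T^x-\mathcal T^x,\ q\in\mathcal T^y-\mathcal T^y).\tag{6.4}$$

Suppose first that $\beta_y=1$. The function

$$s(v)=\tfrac12\Phi(x^0,v)+\tfrac12\Phi(\bar x,v)-\Phi(x^\bullet,v)$$

is nonnegative and $2L_{yy}$-smooth. For $v\in\mathcal T^y$, convexity of $f+g_\lambda$ and the midpoint cut give

$$s(v)\le\tfrac12a^0(v)+\tfrac12\bar a(v)-a^\bullet(v)+2L_{yy}\le U_0-V_0+2L_{yy}\le2(\delta+L_{yy}).$$

Hence $\sum_jv_js(e_j)\le s(v)+4L_{yy}\le6(\delta+L_{yy})$. For $q=v-v'$ with $v,v'\in\mathcal T^y$, the Cauchy–Schwarz inequality now gives

$$\sum_j|q_j|\sqrt{s(e_j)}\le d(v,v')\Big(2\sum_j(v_j+v_j')s(e_j)\Big)^{1/2}\le Cr\sqrt{\delta+L_{yy}}.\tag{6.5}$$

Write $p=4r(\xi-\xi')$ with $\xi,\xi'\in\mathcal X^+$. We have $\sum_jq_j=0$, $\sum_j|q_j|\le4r$ and $\beta L_{xx}\le\tau$. By (6.1) and smoothness,

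$$\begin{aligned}(\xi-\xi')^\top A_\phi q&=\sum_jq_j[\phi(\xi,e_j)-\phi(\xi',e_j)]+O(\tau r)\\&=\sum_jq_j\langle\nabla_x\Phi(\bar x,e_j),\xi-\xi'\rangle+O(\tau r).\end{aligned}$$

The same holds for $A$ with $x^0$ in place of $\bar x$. Subtract, apply Lemma 6.2 to each $\Phi(\cdot,e_j)$, and use (6.5). Since $\sqrt{L_{xx}(\delta+L_{yy})}\le\tau$ and $r^2\le\beta$, this proves (6.4).

Now suppose that $\beta_x=1$. Exchange the players and use

$$s(u)=\Phi(u,y^\bullet)-\tfrac12\Phi(u,y^0)-\tfrac12\Phi(u,\bar y).$$

This function is nonnegative and $2L_{xx}$-smooth on $\mathcal X^+$. On $\mathcal T^x$ it is at most $b^\bullet+2L_{xx}-\frac12(b^0+\bar b)\le2(\delta+L_{xx})$. The matrices entered the preceding argument only through (6.1), so in (S) that argument applies unchanged.

In (E), we replace the expansion over vertices. For $p=u-u'\ne0$, write

$$p=\tfrac12\|p\|(\omega_+-\omega_-),\qquad\omega_\pm=u\pm p/\|p\|\in\mathcal X^+.$$

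The two coefficients sum to zero, and their absolute values sum to at most $2r$. Also $s(\omega_+)+s(\omega_-)\le2s(u)+2L_{xx}$, which gives the analogue of (6.5). The rest is the same. $\square$

## 7. Proof of Proposition 5.1.

We first build a Euclidean hard instance as the sum of a coupled part and a separable part. An adversary then embeds it in $\ell_1$, one coordinate per call. Along the way it modifies both parts so that they become smooth in $\ell_1$, without changing any earlier answer.

In this section only, $\Lambda=\log_2(2N)$. Norms on $\mathbb R^N$ and $\mathbb R^N\times\mathbb R^N$ are Euclidean.

### 7.1. A Euclidean chain.

Let $z=(u,v)\in\mathbb R^N\times\mathbb R^N$ and $z_i=(u_i,v_i)$. Fix a constant $z_0=(s,-\eta)$ with $0<\eta\le s/2$. Call the multiples of $\ell$ in $\{0,\dots,N\}$ *nodes*. For a positive node $i$, put $(u_i',v_i')=z_i-z_{i-\ell}$.

For scalars $u,v,u',v'$ and $\sigma=u'+v'$, define the link

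$$\zeta(u,v,u',v')=vu'+\tfrac12(-\sigma-u)_+^2-\tfrac12(\sigma+v)_+^2-(-\sigma)_+^2+\tfrac12\sigma_+^2+\tfrac12v'^2.$$

Differentiating and using $\sigma_+-(-\sigma)_+=\sigma$ gives

$$(\partial_u+\partial_{u'})\zeta=(\partial_v+\partial_{v'})\zeta=0\quad\text{whenever }u=v=0.\tag{7.1}$$

Put $\hat z_i=z_i$ at nodes and $\hat z_i=\sqrt\ell\,z_i$ elsewhere. With $\sum'$ denoting a sum over positive nodes, and with a small $\nu\in(0,1]$, define

$$\begin{aligned}\Theta^1(z)&={\sum_i}'\big[\zeta(u_i,v_i,u_i',v_i')+2u_i'^2-2v_i'^2\big]-\tfrac12v_N^2+\tfrac\nu2(\|u\|^2-\|v\|^2),\\ \Theta^2(z)&=2\ell\sum_{i=1}^N\big[(\hat u_i-\hat u_{i-1})^2-(\hat v_i-\hat v_{i-1})^2\big]-{\sum_i}'\big[2u_i'^2-2v_i'^2\big]+\tfrac\nu2(\|u\|^2-\|v\|^2).\end{aligned}$$

Let $F^1,F^2$ be their fields. Note that $\Theta^2$ is separable in $u$ and $v$.

**Lemma 7.1.**

*(A) Each $\Theta^k$ is strongly convex-concave. With $H_1=C$ and $H_2=17\ell^2$,*
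$$\|F^k(z)-F^k(\tilde z)\|^2\le H_k\langle F^k(z)-F^k(\tilde z),z-\tilde z\rangle.$$

*(B) Let $0\le t<N$. Suppose that $z^1,z^2$ are supported on $[t]$ and agree at the last node $j\le t$. Then $F^1(z^1)+F^2(z^2)$ is supported on $[t+1]$.*

*(C) Let $z^*$ satisfy $\hat z_i^*=z_0$ for all $i$. Then $\|u^*\|\le s\sqrt{2N/\ell}$, $\|v^*\|\le\eta\sqrt{2N/\ell}$, and*
$$(F^1+F^2)(z^*)=2\nu z^*-\eta(e_N,e_N).$$

*Proof.* (A) First omit the $\nu$ terms. By the Cauchy–Schwarz inequality, $\Theta^2$ is a convex quadratic in $u$ minus a convex quadratic in $v$. Both Hessians have norm at most $16\ell^2$, which gives the inequality with that constant.

The field $F^1$ is continuous and piecewise affine. On one piece, let $\mathcal J$ be its Jacobian. Let $\iota_i,\iota_i'\in\{0,1\}$ indicate whether the first and second hinge of link $i$ are active. For a direction $\dot z$, with $\dot z_0=0$,

$$\begin{aligned}\langle\mathcal J\dot z,\dot z\rangle&=\dot u^\top\Theta^1_{uu}\dot u-\dot v^\top\Theta^1_{vv}\dot v\\&\ge{\sum_i}'\big[\dot u_i'^2+\dot v_i'^2+\iota_i(\dot u_i'+\dot u_i)^2+\iota_i'(\dot v_i'+\dot v_i)^2\big]+\dot v_N^2.\end{aligned}$$

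Indeed, the quadratic terms contribute $4\dot u_i'^2+4\dot v_i'^2$, and the remaining terms of $\zeta$ subtract at most $3\dot u_i'^2+3\dot v_i'^2$.

Every entry of $\mathcal J\dot z$ is a bounded linear combination of the quantities squared on the right, taken at no more than two adjacent nodes. In particular, the terms $v_iu_i'$ contribute only $\dot u_i'$, $\dot v_i-\dot v_{i+\ell}=-\dot v_{i+\ell}'$ and $\dot v_N$. Thus $\|\mathcal J\dot z\|^2\le C\langle\mathcal J\dot z,\dot z\rangle$. Integrating along a segment and applying Jensen's inequality gives the claim for $F^1$.

Restoring the $\nu$ terms makes both fields strongly monotone and raises each constant by at most $1$.

(B) Consider an index $i\ge t+2$. The nearest-neighbor terms, the $\nu$ terms and the $v_N^2$ term have zero derivative there. Links beyond the node $j+\ell$ are evaluated at the origin, where their gradients vanish. Only $i=j+\ell$ remains. There the link has zero derivative by (7.1). The terms $\pm(2u_i'^2-2v_i'^2)$ of the two summands cancel because $z_j^1=z_j^2$.

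(C) The norm bounds follow from the definition of $\hat z$. At $z^*$ all differences vanish, and the first two hinges are inactive. The derivatives of $\sum'v_iu_i'$ cancel except at $u_N$, where the derivative is $v_N=-\eta$. The term $-\frac12v_N^2$ adds $-\eta e_N$ to the second block of the field. $\square$

### 7.2. Changing the function without changing the answers.

For a finite, strongly convex-concave function $\Theta$, define its conjugate

$$\Theta^*(p,q)=\max_u\min_v\{\langle p,u\rangle-\langle q,v\rangle-\Theta(u,v)\}.$$

The conjugate is finite, convex-concave and continuously differentiable. Its field is the inverse of the possibly set-valued field of $\Theta$, and conjugating again returns $\Theta$ (see [16, Section 37]).

Given finite strongly convex functions $\chi^x,\chi^y$ on $\mathbb R^N$, let $\Theta^k_\chi$ be the conjugate of

$$(\Theta^k)^*(p,q)+\frac{\chi^x(p)-\frac12\|p\|^2}{H_k}-\frac{\chi^y(q)-\frac12\|q\|^2}{H_k}.$$

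This function is strongly convex-concave, because $(F^k)^{-1}-I/H_k$ is monotone by Lemma 7.1(A). The field $F^k_\chi$ of $\Theta^k_\chi$ takes the value $\pi=(p,q)$ at $z$ exactly when

$$\pi=F^k\big(z-(\xi-\pi)/H_k\big)\quad\text{for some }\xi\in\partial\chi^x(p)\times\partial\chi^y(q).\tag{7.2}$$

Write $\Delta$ for the difference between two such triples $(z,\pi,\xi)$. The same monotonicity gives

$$\langle\Delta\xi,\Delta\pi\rangle\le H_k\langle\Delta z,\Delta\pi\rangle.\tag{7.3}$$

We will use three further properties, all immediate from the definition.

- If $\chi^x=\chi^y=\frac12\|\cdot\|^2$, then $\Theta^k_\chi=\Theta^k$.
- $\Theta^2_\chi$ is always separable.
- Suppose that $\chi^x,\chi^y$ are changed so that their values at $p,q$ stay the same and $\xi$ remains a subgradient. Then the value and gradient of $\Theta^k_\chi$ at $z$ stay the same.

The changes will come from the next lemma. It is a variant of the convex interpolation formulas in [1, 17].

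**Lemma 7.2.** *Let $p_1,\dots,p_k$ be points of a Euclidean space. Let $\mathcal A$ be a spanning set of at most $7N^2$ unit vectors such that every $p_i-p_j$ is a multiple of an element of $\mathcal A$. There is a finite convex function $\chi$ with the following properties.*

*(A) $\chi(p_i)=\frac12\|p_i\|^2$ and $p_i\in\partial\chi(p_i)$ for all $i$.*

*(B) $\chi-c\Lambda^{-1}\langle w,\cdot\rangle^2$ is convex whenever $\max_{a\in\mathcal A}|\langle w,a\rangle|\le1$.*

*Proof.* Put $\rho=1+1/\ln(7N^2)$, so that $\|\gamma\|_1\le e\|\gamma\|_\rho$ on $\mathbb R^{\mathcal A}$. Define the norm

$$|p|=\min\Big\{\|\gamma\|_\rho:\ p=\sum_{a\in\mathcal A}\gamma_aa\Big\}.$$

For $w$ as in (B), we have $|\langle w,\sum_a\gamma_aa\rangle|\le e\|\gamma\|_\rho$. Hence $\frac12\|\gamma\|_\rho^2-\frac{\rho-1}{2e^2}\langle w,\sum_a\gamma_aa\rangle^2$ is convex in $\gamma$. By partial minimization, $\frac12|p|^2-\frac{\rho-1}{2e^2}\langle w,p\rangle^2$ is convex in $p$. So (B) holds for

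$$\chi(p)=\max_i\big\{\tfrac12\|p_i\|^2+\langle p_i,p-p_i\rangle+\tfrac12|p-p_i|^2\big\}.$$

Since $|p_j-p_i|\le\|p_j-p_i\|$, every term of the maximum is at most $\frac12\|p_j\|^2$ at $p=p_j$. The $j$th term attains this value and has subgradient $p_j$ there. This proves (A). $\square$

### 7.3. The adversary.

The construction allows either geometry for either player. After exchanging the players and the sign of $\Phi$ if necessary, we may therefore assume $L_{yy}\le L_{xx}$. As in Section 5, we replace each simplex by the unit $\ell_1$ ball of $\mathbb R^{n_0}$, where $n_0=O(N^5)$. We treat the method's output as its $N$th query.

The final instance will be

$$\Phi(x,y)=(\Theta^1_\chi+\Theta^2_\chi)(\alpha_x\mathsf U^\top x,\ \alpha_y\mathsf V^\top y).\tag{7.4}$$

The scalars $\alpha_x,\alpha_y,s,\eta,\nu$ are fixed in advance, with the values given in Section 7.4. The matrices $\mathsf U,\mathsf V$ have $N$ columns and are built during the run, together with $\chi^x,\chi^y$.

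We describe $\mathsf U$ and $\chi^x$ for an $\ell_1$ block. The other block is handled in the same way. In a Euclidean block we simply keep $\chi=\frac12\|\cdot\|^2$ and take orthonormal columns, the $t$th of which is orthogonal to the first $t$ queries.

Let $W\in\mathbb R^{n_0\times2N}$ and $b=O(\sqrt\Lambda)$ be given by Lemma B.1. Initially all rows are *alive* and $\chi^x=\frac12\|\cdot\|^2$. We keep a list of *recorded* vectors, which starts with the first blocks of $F^1(z^*)$ and $F^2(z^*)$.

A *dyadic interval* is a set $I=\{j2^l+1,\dots,(j+1)2^l\}\subseteq[N]$. We write $I^\circ=I\setminus\{\max I\}$. In round $t$, after receiving $(x_t,y_t)$, the adversary takes three steps.

**1. Choose a column.** For a unit vector $o\in\mathbb R^{2N}$, form $\mathsf u(o)$ by clipping the entries of $Wo$ to $[-b,b]$ and zeroing the dead rows. This map is odd and continuous. By the Borsuk–Ulam theorem, some unit vector $o_t$ solves the $2t-1\le2N-1$ equations

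$$\langle\mathsf u(o_t),x_j\rangle=0\quad(j\le t),\qquad\langle o_t,o_j\rangle=0\quad(j<t).$$

Take $\mathsf u(o_t)$ as column $t$ of $\mathsf U$.

**2. Answer.** Return the value and gradient of (7.4) for the current $\chi^x,\chi^y$. Record the first blocks of $F^1_\chi(z)$ and $F^2_\chi(z)$, where $z=(\alpha_x\mathsf U^\top x_t,\alpha_y\mathsf V^\top y_t)$.

**3. Close intervals and kill rows.** Consider each dyadic interval $I$ with $|I|\ge2$ and $\max I=t$. Restrict the at most $2N+2$ recorded vectors to $I^\circ$. Let $\mathcal A_I$ consist of their normalized nonzero differences, one per pair, and the coordinate vectors of $I^\circ$. Then $|\mathcal A_I|\le7N^2$. Obtain $\chi_I$ from Lemma 7.2, and *close* $I$ by the update

$$\chi^x(p)\leftarrow\chi^x(p)+\Lambda^{-1}\big(\chi_I(p_{I^\circ})-\tfrac12\|p_{I^\circ}\|^2\big).$$

Finally, kill every row in which $Wo_t$ exceeds $b$ in absolute value. Do the same for each vector $W\sum_ja_jo_j$ with $a\in\mathcal A_I$ and $I$ just closed.

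*The answers are consistent.* Each index lies in $\Lambda-1$ dyadic intervals of length at least $2$. So at all times

$$\chi^x(p)=\Lambda^{-1}\Big(\tfrac12\|p\|^2+\sum_{I\text{ closed}}\chi_I(p_{I^\circ})\Big)+(\text{a convex quadratic}).\tag{7.5}$$

In particular, $\chi^x$ stays strongly convex. By Lemma 7.2(A), an update preserves the value and every subgradient of $\chi^x$ at each recorded vector. Hence it preserves all earlier answers, as well as the fields at $z^*$.

*The answers use only columns already chosen.* Column $t$ and all later columns are orthogonal to query $t$. So $z$ is known and is supported on $[t-1]$. In (7.2), the shift $\xi-\pi$ is supported on the sets $I^\circ$ of closed intervals $I\subseteq[t-1]$.

None of these sets contains the last node $j\le t-1$. Indeed, a dyadic interval containing both $j$ and $j+1$ is longer than $\ell$, so its maximum is a later node. Lemma 7.1(B) therefore applies to the two shifted points. It shows that $(F^1_\chi+F^2_\chi)(z)$ is supported on $[t]$, as needed.

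### 7.4. Smoothness and the duality gap.

Let $w$ be a row of $\mathsf U$. Let $t$ be the round in which it was killed, or $t=N$ if it survived. Then $w$ is supported on $[t]$, and its entries are at most $b$ in absolute value.

Split $[t-1]$ into fewer than $\Lambda$ dyadic intervals. This partitions $[t]$ into fewer than $\Lambda$ sets $I^\circ$, each closed before round $t$, and a set $E$ of at most $\Lambda$ indices. The row was alive at the start of round $t$, so its first $t-1$ entries were not clipped. It also passed the earlier tests, so $|\langle w_{I^\circ},a\rangle|\le b$ for all $a\in\mathcal A_I$. Moreover, $\|w_E\|^2\le\Lambda b^2$.

By (7.5) and Lemma 7.2(B), subgradients $\xi^x\in\partial\chi^x(p)$ at two points satisfy

$$\Lambda\langle\Delta\xi^x,\Delta p\rangle\ge\|\Delta p\|^2+\frac{c}{\Lambda b^2}\sum_I\langle w_{I^\circ},\Delta p_{I^\circ}\rangle^2\ge\frac{c}{\Lambda^2b^2}\langle w,\Delta p\rangle^2.$$

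Taking the maximum over the rows gives $\|\mathsf U\Delta p\|_*^2\le C\Lambda^4\langle\Delta\xi^x,\Delta p\rangle$. This inequality is trivial in a Euclidean block. Combining both blocks with (7.3), we find for the $k$th summand that

$$\max\{\|\mathsf U\Delta p\|_*,\|\mathsf V\Delta q\|_*\}\le C\Lambda^4H_k\big(\alpha_x\|\Delta x\|+\alpha_y\|\Delta y\|\big).$$

The second summand is separable, so it adds nothing to the cross constant. Thus, for some $\kappa=C\Lambda^4$, the function (7.4) has diagonal constants $\kappa\ell^2\alpha_x^2$ and $\kappa\ell^2\alpha_y^2$, and cross constant $\kappa\alpha_x\alpha_y$. These bounds hold on the whole space. The choice

$$\alpha_x=\ell^{-1}\sqrt{L_{xx}/\kappa},\qquad\alpha_y=\ell^{-1}\sqrt{L_{yy}/\kappa}$$

gives the constants stated in the proposition.

At most $8N^3$ unit vectors were used to kill rows, and each killed fewer than $2N$ rows. On the surviving rows, $\mathsf Up$ agrees with $W\sum_jp_jo_j$. Lemma B.1 gives $\|\mathsf Up\|_\infty\ge\|p\|/4$. By duality, the image of the unit ball under $\mathsf U^\top$ contains the Euclidean ball of radius $1/4$. The same holds for $\mathsf V$. Choose

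$$s=\frac{\alpha_x}{4\sqrt{2N/\ell}},\qquad\eta=\frac{\alpha_y}{8\sqrt{2N/\ell}}\le\frac s2.$$

By Lemma 7.1(C), $z^*$ is then the image of a feasible pair.

The image $z$ of the output has $z_N=0$. By (2.2) and Lemma 7.1(C),

$$G\ge\langle(F^1+F^2)(z^*),z-z^*\rangle=\eta(s-\eta)+2\nu\langle z^*,z-z^*\rangle.$$

Since $\|z\|\le(\alpha_x+\alpha_y)b\sqrt N$, we can fix $\nu$ in advance so that the last term is at most $s\eta/4$ in absolute value. Hence

$$G\ge\frac{s\eta}4=\frac{\bar L}{256\,\kappa\,\ell N}.\qquad\square$$

## Appendix A. The subproblems for weak coupling.

**Lemma A.1.** *Let $\mathcal U$ be a compact convex subset of $\mathcal X$ or $\mathcal Y$ with diameter at most $\varrho$. Let $\psi$ be convex and $H$-smooth, and let $P$ be known, continuous and convex. Put $\kappa=1+H\varrho^2/\varepsilon$. With $O(\Lambda\sqrt\kappa\ln(2\kappa))$ gradients of $\psi$, one can find $u\in\mathcal U$ such that*

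$$\langle\nabla\psi(u),u-u'\rangle+P(u)-P(u')\le\varepsilon\qquad\text{for all }u'\in\mathcal U.$$

*Proof.* Take $\omega=\frac12\|\cdot\|_2^2$ in the Euclidean case, and $\omega=\frac12e^2\Lambda\|\cdot\|_{1+1/\Lambda}^2$ in the $\ell_1$ case. Then $\omega$ is $1$-strongly convex and $0\le\omega\le4\Lambda\|\cdot\|^2$. Fix $u_0\in\mathcal U$, and put $\nu=\varepsilon/(8\Lambda\varrho^2)$ and $P_\nu=P+\nu\omega(\cdot-u_0)$. Let $u^*$ minimize the $\nu$-strongly convex function $\psi+P_\nu$ on $\mathcal U$.

Run the accelerated proximal gradient method from a point $u_k$, with distance generating function $\omega(\cdot-u_k)$. After $t$ steps its objective error is at most $4H\omega(u^*-u_k)/t^2$ (see [18]). So $O(\Lambda\sqrt\kappa)$ steps give error at most $\nu\|u_k-u^*\|^2/4$.

The first run thus has error at most $\varepsilon$, and each restart halves the error. After $O(\ln(2\kappa))$ runs we obtain a point $u$ with error at most $\varepsilon/(8\kappa)$. Compare $u$ with $u+(u'-u)/(2\kappa)$. Smoothness and convexity give

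$$\langle\nabla\psi(u),u-u'\rangle+P_\nu(u)-P_\nu(u')\le\frac\varepsilon4+\frac{H\varrho^2}{4\kappa}\le\frac\varepsilon2.$$

The claim follows because $0\le P_\nu-P\le\varepsilon/2$. $\square$

## Appendix B. A matrix with few large entries in every direction.

**Lemma B.1.** *There are $n_0=O(N^5)$ and $W\in\mathbb R^{n_0\times2N}$ such that, for $b=4\sqrt{\ln n_0}$ and every unit vector $o$, the following hold.*

*(A) Fewer than $2N$ entries of $Wo$ exceed $b$ in absolute value.*

*(B) After any $16N^4$ entries of $Wo$ are deleted, some remaining entry has absolute value at least $1/4$.*

*Proof.* Let $n_0=C_1N^5$ with $C_1$ a large integer, and let $W$ have independent standard Gaussian entries. The singular values of a $k\times k'$ Gaussian matrix with $k\ge k'$ lie within $\sqrt{k'}+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ (see [5]).

Apply this to $W$ and to each of its at most $n_0^{2N}$ submatrices with $2N$ rows. By a union bound, with positive probability $\|Wo\|_2^2\ge n_0/4$ for every unit vector $o$, and every such submatrix has norm at most $b\sqrt{2N}$.

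The second property gives (A). It also shows that any $16N^4$ entries of $Wo$ have total squared size at most $16N^4b^2\le n_0/8$. The remaining entries have total squared size at least $n_0/8$, which gives (B). $\square$
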